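# Jumps Determine the Parameter in Bayesian Goodness of Fit by Beta Mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the model $f_\theta(x)g_\psi(F_\theta(x))$, with $g_\psi$ a mixture of Beta densities, which Robert and Rousseau proposed for testing the fit of a parametric family. Since the mixture can compensate for any value of $\theta$, we ask where the posterior distribution of $\theta$ goes when the family is wrong. For true densities with finitely many jumps, we obtain the exact leading term of the log marginal likelihood ratio and a large deviation principle for $\theta$. When there is a single jump, at $\xi$, the posterior concentrates on the maximisers of

$$\frac{f_\theta(\xi)^2}{F_\theta(\xi)\{1-F_\theta(\xi)\}},$$

whatever the size of the jump and wherever the bulk of the data lies. In the normal location family, the posterior of the mean is consistent under the null hypothesis, but an arbitrarily small jump at $\xi$ sends it to $\xi$.

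*AMS classification.* Primary 62G20. Secondary 62F15, 60F10, 62G10.

*Keywords:* Bayesian inference, Beta mixture, discontinuous density, identifiability, large deviations, marginal likelihood

## 1. Introduction

A parametric family $\mathcal F=\{f_\theta,\ \theta\in\Theta\}$, with cdf's $F_\theta$, can be tested by embedding it in the model

$$f_{\theta,\psi}(x)=f_\theta(x)\,g_\psi(F_\theta(x)),\tag{1}$$

where $g_\psi$ is an unknown density on $(0,1)$. Verdinelli and Wasserman (1998) use an infinite dimensional exponential family for $g_\psi$. Robert and Rousseau (2002) *[hereafter RR]* use a mixture of Beta densities with free parameters, and they establish posterior consistency for the density (1).

This consistency says nothing about $\theta$. For each $\theta$, the mixture can approach the density of $F_\theta(X)$, so all values fit equally well in the limit. Yet $\theta$ matters, because $g_\psi$ is read as the departure of the data from $\mathcal F$, and RR propose its distance to the uniform density as a simplified test statistic. One might expect the posterior of $\theta$ to remain spread out, or else to settle near the best approximation of the true density $f_0$.

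We show that, when $f_0$ has jumps, it is governed instead by

$$J_\theta(x)=\frac{f_\theta(x)^2}{F_\theta(x)\{1-F_\theta(x)\}}.\tag{2}$$

The reason is as follows. On the scale of the observations, a $\mathcal Be(a,b)$ component located at $x$ has width about $\{\alpha J_\theta(x)\}^{-1/2}$, where $\alpha=a+b$. The prior of RR charges $\tau\alpha^c$ for this component on the logarithmic scale, with $c=2$ in their simulations. Blurring a jump at $\xi$ over a width $h$ thus costs about $nh$ in likelihood and $\tau\{h^2J_\theta(\xi)\}^{-c}$ in prior mass. The rest of the density is of smaller cost, so the posterior chooses the $\theta$ that magnifies the jump most. Since $\theta$ only affects a multiplicative constant in the total cost, a proof requires matching upper and lower bounds on the marginal likelihood.

The bounds that we know for nonparametric mixtures are not that precise. Petrone and Wasserman (2002) and Wu and Ghosal (2008) establish the Kullback–Leibler property. Kruijer and van der Vaart (2008) and Rousseau (2010) obtain rates for Beta mixtures, up to constants and logarithms. Closest to our mechanism, Canale and De Blasi (2017) observe that paying separately for the scale of each component worsens the upper bounds on the rates of normal mixtures. To our knowledge, Theorem 1 below is the first exact asymptotic equivalent, at a polynomial speed, of the log marginal likelihood ratio of a nonparametric kernel mixture.

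That a nonparametric prior can misplace a location parameter is known since Diaconis and Freedman (1986), whose example rests on the Dirichlet process and on an identified centre of symmetry. In model (1) with a Gaussian process prior, Tokdar *et al.* (2022) recover a tail index, which is a functional of $f_0$. The limit found here is created by the shape of the Beta kernel and by the tail of its prior.

In Section 2 we study the marginal likelihood of a sample on $(0,1)$. In Section 3 we derive the posterior behaviour of $\theta$, compare it with its behaviour under the null hypothesis, and give examples. The main proofs are in the appendices.

## 2. Mixtures of Beta distributions at a discontinuous density

### 2.1. The prior distribution

Write $\mathrm{be}_{a,b}$ for the $\mathcal Be(a,b)$ density and

$$g_\psi=w_0+\sum_{k=1}^K w_k\,\mathrm{be}_{a_k,b_k},\qquad \alpha_k=a_k+b_k,\qquad \epsilon_k=a_k/\alpha_k,$$

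where $(w_0,\dots,w_K)$ is a probability vector. The prior $\pi_1$ on $\psi\in\Psi$ satisfies the following conditions.

(a) $E[z^K]<\infty$ for every $z>0$.

(b) There exists $C$ such that, for all $k\ge1$, all probability vectors $(q_0,\dots,q_k)$ and all $0<\delta\le1/2$,
$$\pi_1[K=k,\ w_j\ge(1-\delta)q_j\text{ for }0\le j\le k]\ge(\delta/k)^{Ck}.$$

(c) Given $K$ and the weights, the $(a_k,b_k)$'s are iid from a fixed density $p$. There exist $c>1/2$ and $\tau>0$ such that $E[e^{t\alpha_1^c}]<\infty$ for all $t<\tau$ and such that, for every $a_*>0$ and some $C=C(a_*)$,
$$p(a,b)\ge\alpha^{-C}e^{-\tau\alpha^c}\qquad\text{when } a,b\ge a_*,\quad \alpha=a+b\ge C .$$

The prior of RR, with a Poisson number of components, is of this type. Their density (7) for $(\alpha,\epsilon)$ is $\exp(-\tau_0\alpha^{c_0}/2)$ times a bounded factor that stays away from zero when $a,b\ge a_*$ and $\alpha\ge3$. Hence (c) holds with $c=c_0$ if $c_0>1/2$. A Gamma prior on $\alpha$ with a uniform prior on $\epsilon$ gives $c=1$.

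Their weights are given by a Beta variable $w_0$ and by $w_j\propto\omega_j\sim\mathcal Be(1,j)$ for $j\geq 1$. To check (b), write $q_j=(1-q_0)q'_j$ for $j\geq1$, with $q'$ a probability vector. It is enough to require that $w_0\in(1-\delta/2)q_0+[0,\delta/2]$ and $4\omega_j\in q_j'+[0,\delta/(2k)]$, and on this set the joint density of the $\omega_j$'s exceeds $e^{-k}$.

Throughout the paper,

$$\rho=\frac{2c}{2c+1},\qquad h=n^{-1/(2c+1)},\qquad\text{so that}\quad nh=h^{-2c}=n^\rho .$$

### 2.2. The cost of a jump

For $p,q>0$, let $S_{p,q}$ be the step function equal to $p$ on $(-\infty,0)$ and to $q$ on $[0,\infty)$. Let

$$D(p,q)=p\log(p/q)-p+q,\qquad D(p,0)=\infty.$$

We call *profile* a finite or countable sum

$$v(y)=\lambda_0+\sum_{k\ge1}\lambda_k\,e^{-(y-\mu_k)^2/2s_k^2},\qquad\lambda_k\ge0,$$

and we attach to this representation the *price* $\mathcal C(v)=\sum_k s_k^{-2c}$. The cost of a jump from $p$ to $q$ is

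$$\Lambda(p,q)=\inf_v\left\{\int_{\mathbb R}D(S_{p,q},v)\,dy+\mathcal C(v)\right\}.\tag{3}$$

A profile is *admissible* for $S_{p,q}$ if both terms in (3) are finite. Dilating $y$ by the factor $(B/A)^{1/(2c+1)}$ and using the homogeneity of $D$, we get, for $A,B>0$,

$$\inf_v\left\{A\int D(S_{p,q},v)+B\,\mathcal C(v)\right\}=A^\rho B^{1-\rho}\Lambda(p,q),\qquad \Lambda(Ap,Aq)=A^\rho\Lambda(p,q).\tag{4}$$

**Lemma 1.** *If $p\neq q$, then $0<\Lambda(p,q)<\infty$. Every admissible profile $v$ is bounded, is bounded away from zero, and satisfies $v-S_{p,q}\in L^2(\mathbb R)$.*

The proof is given in Appendix A.

### 2.3. The marginal likelihood

Let $\Omega$ be the set of densities $g_0=\beta m$ on $(0,1)$ such that $\beta$ is a Beta density, $m>0$, $\log m$ is locally absolutely continuous apart from $r\ge1$ jumps $u_1,\dots,u_r$, and one of the following holds:

(i) $(\log m)'$ is bounded;

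(ii) $\beta=1$, and $u(1-u)(\log m)'(u)$ is bounded and tends to zero at $0$ and at $1$.

Thus $g_0$ may vanish or explode at the endpoints, like a power in the first case and more slowly in the second.

**Theorem 1.** *Let $U_1,U_2,\dots$ be iid from $g_0\in\Omega$. Under (a)–(c), almost surely,*

$$\lim_{n\to\infty}\frac1{n^{\rho}}\log\int\prod_{i=1}^n\frac{g_\psi(U_i)}{g_0(U_i)}\,d\pi_1(\psi)=-\tau^{1-\rho}\sum_{j=1}^r\{u_j(1-u_j)\}^{\rho/2}\,\Lambda\big(g_0(u_j-),g_0(u_j+)\big).$$

The proof follows the scheme of $\Gamma$-convergence for energies that concentrate on jumps, in which an optimal profile gives the cost of each jump (see Braides, 2002). For the lower bound (Appendix B), we turn nearly optimal profiles into a Beta mixture. For the upper bound (Appendix C), we only use the numbers of observations in cells of size of order $h$ around the jumps, and we show that every competitive mixture looks like a profile there. No entropy bound is needed.

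## 3. The parameter of the goodness of fit model

### 3.1. Limit of the posterior distribution

Let $X^n=(X_1,\dots,X_n)$ be iid from a density $f_0$ on an open interval $\mathcal X$, and let $\pi=\pi_0\otimes\pi_1$ be the prior on $(\theta,\psi)$ in (1). We make two assumptions.

**H1** $\Theta$ is a compact metric space, $\pi_0$ has full support, and $f_\theta(x)$ is positive and continuous on $\Theta\times\mathcal X$.

**H2** $f_0$ has jumps at $\xi_1,\dots,\xi_r$ and, for every $\theta$, the density $g_{0,\theta}=(f_0/f_\theta)\circ F_\theta^{-1}$ of $F_\theta(X_1)$ belongs to $\Omega$.

Define the continuous function

$$\mathcal E(\theta)=\tau^{1-\rho}\sum_{j=1}^r\Lambda\big(f_0(\xi_j-),f_0(\xi_j+)\big)\,J_\theta(\xi_j)^{-\rho/2},\tag{5}$$

and let $\mathcal I=\mathcal E-\min_\Theta\mathcal E$.

**Theorem 2.** *Under (a)–(c), **H1** and **H2**, for every Borel set $B\subset\Theta$, with interior $B^\circ$ and closure $\bar B$, almost surely,*

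$$-\inf_{B^\circ}\mathcal I\le\liminf_n\frac{\log\pi[\theta\in B|X^n]}{n^\rho}\le\limsup_n\frac{\log\pi[\theta\in B|X^n]}{n^\rho}\le-\inf_{\bar B}\mathcal I .$$

*In particular, the posterior of $\theta$ concentrates on the minimisers of $\mathcal E$. If $r=1$, these are the maximisers of $\theta\mapsto J_\theta(\xi_1)$.*

For a single jump, the limit therefore depends on $f_0$ only through $\xi_1$, and it depends on none of the hyperparameters.

**Proof.** Let

$$R_n(\theta)=\int\prod_{i=1}^n\frac{f_{\theta,\psi}(X_i)}{f_0(X_i)}\,d\pi_1(\psi),\qquad Z_n(B)=\int_BR_n(\theta)\,d\pi_0(\theta).$$

We prove in Appendix C that, for closed $B$,

$$\limsup_n n^{-\rho}\log Z_n(B)\le-\inf_B\mathcal E\quad\text{a.s.}\tag{6}$$

By Theorem 1 applied to $g_{0,\theta}$, and by (4), $n^{-\rho}\log R_n(\theta)\to-\mathcal E(\theta)$ a.s. for each $\theta$. By Fubini's theorem, almost surely this holds for $\pi_0$-almost all $\theta$. If $B$ is open and $t>\inf_B\mathcal E$, the set $B\cap\{\mathcal E<t\}$ has positive prior mass, and Fatou's lemma gives $e^{tn^\rho}Z_n(B)\to\infty$. Hence

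$$\liminf_n n^{-\rho}\log Z_n(B)\ge-\inf_B\mathcal E\quad\text{a.s.}\tag{7}$$

The inequalities follow because $\pi[\theta\in B|X^n]=Z_n(B)/Z_n(\Theta)$. The last assertion uses $0<\Lambda<\infty$. □

The same analysis limits the accuracy of density estimation. Let $d(f,g)=\{\int(\sqrt f-\sqrt g)^2\}^{1/2}$.

**Corollary 1.** *Under the conditions of Theorem 2, there exists $\delta>0$ such that*
$$\pi\big[d(f_{\theta,\psi},f_0)\le\delta n^{-1/(4c+2)}\,\big|\,X^n\big]\to0\quad a.s.$$

(The proof is in Appendix C.) When $c=2$, one jump thus prevents any rate faster than $n^{-1/10}$.

### 3.2. Consequences for the test

The main test statistic of RR is $H(X^n)=E^\pi[d(f_{\theta,\psi},\mathcal F)|X^n]$, and their simplified one is

$$G(X^n)=E^\pi[d(g_\psi,1)|X^n]=E^\pi[d(f_{\theta,\psi},f_\theta)|X^n].$$

Suppose that

$$E^\pi[d(f_{\theta,\psi},f_0)|X^n]\to0\quad\text{a.s.},\tag{8}$$

which is what their Theorem 3 provides. If $\mathcal E$ has a unique minimiser $\theta^*$, then Theorem 2 and the triangle inequality give

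$$H(X^n)\to d(f_0,\mathcal F),\qquad G(X^n)\to d(f_0,f_{\theta^*})\quad\text{a.s.}\tag{9}$$

Both limits are positive, as RR note. They also liken $G$ to plugging in an estimator such as the maximum likelihood estimator, and (9) shows that this analogy can fail badly.

Under the null hypothesis, RR state that $G(X^n)\to0$. This requires consistency for $\theta$, which does not follow from (8). We prove it for the normal location family in Appendix D.

**Theorem 3.** *Let $f_\theta$ be the $\mathcal N(\theta,1)$ density, let $\Theta$ be a compact interval, and let $\pi_0$ have a density bounded away from zero. If $f_0=f_{\theta_0}$ with $\theta_0\in\Theta$ and if (a)–(c) hold, then $\pi[|\theta-\theta_0|\ge\delta\,|X^n]\to0$ a.s. for every $\delta>0$.*

### 3.3. Examples

*Normal location family.* Let $\varphi$ and $\Phi$ be the standard normal density and cdf. If $\log(f_0/\varphi)$ is Lipschitz between its jumps, then **H2** holds in case (ii), because $\Phi(z)\Phi(-z)/\varphi(z)\to0$ as $|z|\to\infty$. The inequality $4\Phi(z)\Phi(-z)\ge e^{-2z^2/\pi}$ of Pólya (1949) gives

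$$J_\theta(\xi)\le(2/\pi)\,e^{-(1-2/\pi)(\xi-\theta)^2},$$

with equality at $\theta=\xi$. With one jump at $\xi\in\Theta$, the posterior of the mean therefore converges to $\xi$.

Take for instance $0,\xi\in\Theta$ and

$$f_0(x)\propto\varphi(x)\,(1+\delta\,\mathbb I_{x>\xi}).$$

The posterior of $\theta$ converges to $0$ when $\delta=0$, and to $\xi$ for every $\delta>0$. Since $d(f_0,\varphi)\le\delta$, the limit of $H$ in (9) is at most $\delta$, while that of $G$ is at least $(2-2e^{-\xi^2/8})^{1/2}-\delta$. The first can be arbitrarily close to $0$ while the second is arbitrarily close to the largest possible distance, $\sqrt2$.

*Exponential family.* This is the example of RR, with $\Theta$ a compact interval of $(0,\infty)$. If $\log(f_0/f_{\theta_0})$ is Lipschitz between its jumps and constant for large $x$, then **H2** holds in case (i), with $\beta=\mathrm{be}_{1,\theta_0/\theta}$. Here $J_\theta(\xi)=\theta^2/(e^{\theta\xi}-1)$. With one jump, the posterior converges to the point of $\Theta$ closest to $t_0/\xi$, where $t_0\approx1.594$ is the positive root of $t=2(1-e^{-t})$. The rate $\theta_0$ plays no part.

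These results are asymptotic, and a small jump may require a very large sample to take effect. They do not cover continuous alternatives or priors with $c\le1/2$.

## A. Proof of Lemma 1

In the appendices, $C$ is a generic constant and $\varphi_s$ is the $\mathcal N(0,s^2)$ density. We use the elementary inequalities

$$(\sqrt p-\sqrt q)^2\le D(p,q)\le(p-q)^2/q,\qquad q\le 2p+2D(p,q),\tag{10}$$

and the following consequence of the Poisson summation formula:

$$\Big|\sum_{i\in\mathbb Z}\Delta\,\varphi_s(y-i\Delta)-1\Big|\le3e^{-s^2/\Delta^2},\qquad0<\Delta\le s.\tag{11}$$

*Admissible profiles.* Let $S=S_{p,q}$ and let $v$ be admissible. Its widths $s_k$ are bounded below, so $v=\nu*\varphi_s$ for some $s>0$ and some nonzero positive measure $\nu$. By (10), the integrals of $v$ over unit intervals are bounded, and hence so are the $\nu$-masses of unit intervals. Therefore $v$ and $v'$ are bounded. Since $D(S,v)$ is integrable, it follows that $v-S\to0$ at infinity. As $v$ is positive and continuous, $\inf v>0$. Then $D(S,v)$ is comparable to $(v-S)^2$, so $v-S\in L^2$.

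*Positivity.* If $\Lambda(p,q)=0$, there are profiles of price at most $1$ that converge to $S$ in $L^1_{\rm loc}$, by (10). All their widths are at least $1$, so they become convex when multiplied by $e^{y^2/2}$. A limit of convex functions cannot have a jump, which is a contradiction.

*Finiteness.* By symmetry, assume $p<q$. For $j\ge1$, let $\chi_j$ be the hat function of height one with nodes $2^{j-1},2^j,2^{j+1}$. Then $\sum_j\chi_j$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix $1/(2c+1)<\gamma<1/2$, and put $s_j=2^{\gamma j}$, $\Delta_j=s_j/j$ and

$$v_j(y)=\sum_i\Delta_j\,\chi_j(i\Delta_j)\,\varphi_{s_j}(y-i\Delta_j).$$

Since $\chi_j$ is $2^{1-j}$-Lipschitz, (11) gives $|v_j-\chi_j|\le C2^{-j}s_j$. For $|y|>2^{j+2}$, we also have $\chi_j(y)=0$ and $v_j(y)\le Ce^{-y^2/16s_j^2}$. Hence

$$\|v_j-\chi_j\|_2\le C2^{(\gamma-1/2)j},\qquad\mathcal C(v_j)\le Cj\,2^{j}s_j^{-1-2c}.$$

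Both bounds are summable, so $v=p+(q-p)\sum_jv_j\ge p$ is admissible by (10). □

## B. The lower bound in Theorem 1

For $0<t\le1$, let

$$D_t(p,q)=p\,\frac{(p/q)^t-1}{t}-p+q.$$

This quantity decreases to $D(p,q)$ as $t\downarrow0$, and $D_1(p,q)=(p-q)^2/q$. Let $S_j$ be the step function built on the one-sided limits of $g_0$ at $u_j$, and let $v_j$ be admissible for $S_j$.

**Lemma 2.** *There exist positive combinations $g_n$ of $k_n$ Beta densities such that $k_n\log n=o(n^\rho)$, the $a_k$'s and $b_k$'s are bounded away from zero, $\min_k\alpha_k\to\infty$, and*

$$h^{2c}\sum_k\alpha_k^c\to\sum_j\{u_j(1-u_j)\}^c\,\mathcal C(v_j),\tag{12}$$

$$h^{-1}\int_0^1D_t(g_0,g_n)\to\sum_j\int_{\mathbb R}D_t(S_j,v_j),\qquad0<t\le1.\tag{13}$$

**Proof.** Since $c>1/2$, we can fix $1/2<\gamma<\rho$. Let $\eta=h^\gamma$ and $N=\lceil\eta^{-2}\rceil$. Then

$$N^{-1+o(1)}=o(h),\qquad\eta^{-1-2c}\log n=o(h^{-2c}).\tag{14}$$

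Choose Lipschitz functions $0\le\chi_j\le1$, $1\le j\le r$, with disjoint compact supports in $(0,1)$ and with $\chi_j=1$ near $u_j$. Let $\chi_0=1-\sum_{j\ge1}\chi_j$, and let $I\subset(0,1)$ be a compact interval whose interior contains these supports. Write

$$\chi_j(u)m(u)=m_j(u)S_j(u-u_j),\qquad V_j(u)=v_j((u-u_j)/h).$$

Each $m_j$, extended by zero, is Lipschitz on $\mathbb R$. We approximate the $m_jV_j$'s and $\chi_0m$ separately.

*Step 1: removing the wide terms.* The function $V_j$ is a constant plus Gaussian terms of widths $hs_k$. Let $\Delta=\eta/\log n$. For $\sigma>2\eta$,

$$\sum_i\Delta\,\varphi_{\sqrt{\sigma^2-\eta^2}}(i\Delta-z)\,\varphi_\eta(u-i\Delta)=\varphi_\sigma(u-z)\{1+O(\eta)\},$$

uniformly in $\sigma$, $u$ and $z$. Indeed, the product of the two densities is $\varphi_\sigma(u-z)$ times a normal density in $i\Delta$ of variance at least $3\eta^2/4$, so (11) applies. We replace each term wider than $2\eta$ in this way, and the constant by means of (11), and we merge the terms centred at the same grid point. The result is

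$$\tilde V_j(u)=\sum_k\tilde\lambda_k\,e^{-(u-z_k)^2/2\sigma_k^2}=V_j(u)\{1+O(\eta)\},\qquad\sigma_k\le2\eta,$$

which is uniformly bounded by Lemma 1.

*Step 2: from Gaussian to Beta terms.* As in Rousseau (2010), we use the Gaussian shape of concentrated Beta densities. Let

$$B_{z,\sigma}(u)=\exp\left[-\frac{z(1-z)}{\sigma^2}\left\{z\log\frac zu+(1-z)\log\frac{1-z}{1-u}\right\}\right],$$

and let $M_j=\sum_k\tilde\lambda_k\,m_j(z_k)B_{z_k,\sigma_k}$, where terms with $m_j(z_k)=0$ are omitted.

Let $z$ be in the support of $m_j$ and put $\zeta=(u-z)/\sigma$. Pinsker's inequality gives $B_{z,\sigma}(u)\le e^{-\zeta^2/C}$. If $|u-z|$ is below a small fixed constant, Taylor's formula gives $|\log B_{z,\sigma}(u)+\zeta^2/2|\le C\sigma|\zeta|^3$. Otherwise $1\le C\sigma|\zeta|$. Since also $|m_j(z)-m_j(u)|\le C\sigma|\zeta|$ for every $z$, we obtain, for all $z\in\mathbb R$ and $u\in(0,1)$,

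$$\big|m_j(z)B_{z,\sigma}(u)-m_j(u)e^{-\zeta^2/2}\big|\le C\sigma\,e^{-\zeta^2/C_1},$$

for some constant $C_1$.

Group the terms according to the integer $l$ such that $2^{-l-1}<\sigma_k\le2^{-l}$. Within a group, $e^{-\zeta^2/C_1}$ is at most a constant times the convolution of $e^{-\zeta^2/2}$, as a function of $u$, with $\varphi_{2^{-l}\sqrt{C_1}}$. The total error of the group is thus at most $C2^{-l}\sup\tilde V_j$. Summing over $l$ gives

$$\sup_{(0,1)}|M_j-m_jV_j|\le C\eta.\tag{15}$$

*Step 3: the continuous part.* In case (i), let $\bar m=m$. In case (ii), let $\bar m$ equal $m$ on $[1/N,1-1/N]$ and be constant and continuous on each side. In that case $m(u)=\{u(1-u)\}^{o(1)}$ at the endpoints. In both cases, therefore, $\bar m$ and $1/\bar m$ are uniformly at most $N^{o(1)}$, and $\int\beta(m-\bar m)^2\le N^{-1+o(1)}$.

Let $m_0=\chi_0\bar m$, and let $M_0(u)=E[m_0(W)]$ be its Bernstein polynomial, where $NW$ is binomial $(N,u)$. In case (i), $m_0$ is Lipschitz and $|M_0-m_0|^2\le C/N$. In case (ii), the bounds on $m_0$ and on its derivative give

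$$|m_0(w)-m_0(u)|\le N^{o(1)}\min\left\{1,\frac{|w-u|}{u(1-u)}\right\},$$

so that $|M_0-m_0|^2\le N^{o(1)}\min[1,\{Nu(1-u)\}^{-1}]$. Moreover, $E[\chi_0(W)]\ge1/2$ for $u\notin I$ and $N$ large. In both cases,

$$\int\beta(M_0-\chi_0m)^2\le N^{-1+o(1)},\qquad\sup_I|M_0-\chi_0m|^2\le N^{-1+o(1)},\qquad\inf_{I^c}M_0\ge N^{-o(1)}.\tag{16}$$

We now reduce the number of terms of $M_0$ to about $\sqrt N$, the order found by Kruijer and van der Vaart (2008). We use moment matching, as in Ghosal and van der Vaart (2001). Put $u=\sin^2(\omega/2)$. Each $\binom Niu^i(1-u)^{N-i}$ is a cosine polynomial in $\omega$, of modulus at most

$$(|u|+|1-u|)^N=\cosh^N(y)\le e^{Ny^2/2}\qquad\text{when }\operatorname{Im}\omega=y.$$

Shifting the contour shows that its $l$-th Fourier coefficient is at most $e^{-l^2/2N}$ in modulus.

Let $L=\lceil\sqrt N\log N\rceil$. By Carathéodory's theorem, some nonnegative combination of at most $L+2$ of these polynomials has the same sum of coefficients as $M_0$, and the same Fourier coefficients up to order $L$. It differs uniformly from $M_0$ by at most $N^Ce^{-(\log N)^2/2}$. We substitute it for $M_0$, and (16) still holds.

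*Step 4: number and price of the terms.* Let $g_n=\beta\sum_{j=0}^rM_j$, with $\beta=\mathrm{be}_{a_0,b_0}$. Each term is a multiple of a Beta density with $a\ge a_0$ and $b\ge b_0$. Its value of $\alpha-a_0-b_0$ is either $N$ or $z_k(1-z_k)/\sigma_k^2$, and hence is at least $\eta^{-2}/C$.

There are $O(\eta^{-1}\log n)$ grid terms and Bernstein terms, each with $\alpha=O(\eta^{-2})$. By (14), they are negligible in (12).

The other terms come from the terms of $v_j$ with $hs_k\le2\eta$, of which there are at most $\mathcal C(v_j)(2\eta/h)^{2c}$. For these, $z_k=u_j+h\mu_k$ and $h^{2c}\alpha_k^c\le Cs_k^{-2c}$. For each fixed $k$, $h^{2c}\alpha_k^c\to\{u_j(1-u_j)\}^cs_k^{-2c}$. Dominated convergence gives (12), and the two counts give $k_n\log n=o(n^\rho)$.

*Step 5: the divergence.* Let

$$\tilde g=\beta\Big(\chi_0m+\sum_{j\ge1}m_jV_j\Big)=g_0\Big[1+\sum_{j\ge1}\chi_j\Big\{\frac{V_j}{S_j(\cdot-u_j)}-1\Big\}\Big].$$

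Outside $I$, the bounds $D_t\le D_1$, (15) and (16) give $\int_{I^c}D_t(g_0,g_n)\le N^{-1+o(1)}=o(h)$.

On $I$, the functions $g_0$ and $\tilde g$ are bounded above and away from zero, $\sup_I|g_n-\tilde g|=o(\sqrt h)$, and $\int_I(\tilde g-g_0)^2=O(h)$ by Lemma 1. Since

$$|D_t(g_0,g_n)-D_t(g_0,\tilde g)|\le C|g_n-\tilde g|\,\big(|\tilde g-g_0|+|g_n-\tilde g|\big)\quad\text{on } I,$$

the Cauchy–Schwarz inequality allows us to replace $g_n$ by $\tilde g$ in (13). The substitutions $u=u_j+hy$ and dominated convergence, with bound $C(v_j-S_j)^2$, then give (13). □

We now return to Theorem 1. Let $z_n=\int g_n$ and $\hat g_n=g_n/z_n=\sum_kq_k\,\mathrm{be}_{a_k,b_k}$. Let $\Psi_n$ be the set of $\psi$ with $K=k_n$, with $w_k\ge(1-1/n)q_k$, and with Beta parameters in $[a_k-n^{-2},a_k]\times[b_k-n^{-2},b_k]$.

Decreasing $a$ and $b$ increases $u^{a-1}(1-u)^{b-1}$. On these rectangles, the gradient of the logarithm of the Beta function is $O(\log n)$, since $\alpha_k\le Ch^{-2}$ by (12). Hence $g_\psi\ge(1-2/n)\hat g_n$ for all $\psi\in\Psi_n$, when $n$ is large. By (b) and (c),

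$$\log\pi_1(\Psi_n)\ge-\tau\sum_k\alpha_k^c-Ck_n\log n.$$

Moreover,

$$\int g_0\Big(\frac{g_0}{\hat g_n}\Big)^t=z_n^t\Big\{1-t(z_n-1)+t\int D_t(g_0,g_n)\Big\}\le\exp\Big\{t\int D_t(g_0,g_n)\Big\}.$$

By Markov's inequality, $\sum_i\log(g_0/\hat g_n)(U_i)$ exceeds $n\int D_t(g_0,g_n)+\delta n^\rho$ with probability at most $e^{-t\delta n^\rho}$, which is summable for every $\delta>0$. Thus, almost surely, the lower limit in Theorem 1 is at least

$$-\sum_j\left[\int D_t(S_j,v_j)+\tau\{u_j(1-u_j)\}^c\,\mathcal C(v_j)\right].$$

Let $t\downarrow0$, by dominated convergence, and optimise over the $v_j$'s using (4). This proves the lower bound. □

## C. The upper bound in Theorems 1 and 2

We prove (6). The upper bound in Theorem 1 is the special case where $\mathcal F$ only contains the uniform density. In this appendix, $S_j$ is built on the one-sided limits of $f_0$ at $\xi_j$. For given $(\theta,\psi)$, put

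$$\mathcal C_n=h^{2c}\sum_k\alpha_k^c,\qquad v_{j,n}(y)=f_{\theta,\psi}(\xi_j+hy).$$

By (a) and (c),

$$\int e^{t\,n^\rho\,\mathcal C_n}\,d\pi_1=\int e^{t\sum_k\alpha_k^c}\,d\pi_1<\infty,\qquad t<\tau.\tag{17}$$

**Lemma 3.** *Let $n\to\infty$ along a sequence, with parameters $(\theta_n,\psi_n)$ such that $\theta_n\to\theta$ and $\mathcal C_n\to\mathcal C_\infty<\infty$. Suppose that $\int_{-l}^lv_{j,n}$ is bounded in $n$ for all $j$ and $l$. Then, along a subsequence, each $v_{j,n}$ converges locally uniformly to a continuous function $v_j$. If $\int D(S_j,v_j)<\infty$ for all $j$, the $v_j$'s have representations as profiles such that*

$$\sum_jJ_\theta(\xi_j)^{-c}\,\mathcal C(v_j)\le\mathcal C_\infty.$$

**Proof.** Order the components by decreasing $\alpha_k$, adding null terms with $\alpha_k=0$ for $k>K$. Then $h^2\alpha_k\le Ck^{-1/c}$. By diagonal extraction, we may assume that $h^2\alpha_k\to\ell_k$ and $\epsilon_k\to e_k$ for every $k$. By Fatou's lemma, $\sum_k\ell_k^c\le\mathcal C_\infty$.

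Fix $j$, let $u_n=F_{\theta_n}(\xi_j)\to u=F_\theta(\xi_j)$, and let

$$\bar v_n(y)=g_{\psi_n}(u_n+hy)=w_0+\sum_k\bar v_{n,k}(y),$$

where $\bar v_{n,k}$ is the contribution of component $k$. By **H1**, $\{F_{\theta_n}(\xi_j+hy)-u_n\}/h\to f_\theta(\xi_j)y$ locally uniformly. The $\bar v_n$'s are therefore bounded in $L^1_{\rm loc}$. With $x=u_n+hy$,

$$(\log\bar v_{n,k})''(y)=-h^2\left\{\frac{a_k-1}{x^2}+\frac{b_k-1}{(1-x)^2}\right\}\ge-Ch^2\alpha_k\tag{18}$$

on any bounded interval for $n$ large, with $C$ independent of the interval.

Hence $\bar v_{n,k}(y)e^{Ch^2\alpha_ky^2}$ and $\bar v_n(y)e^{Cy^2}$ are convex. Nonnegative convex functions that are bounded in $L^1_{\rm loc}$ are relatively compact for locally uniform convergence. We may thus assume that $\bar v_n\to\bar v$ and $\bar v_{n,k}\to\bar v^{(k)}$ in this sense. Then

$$v_{j,n}(y)\to v_j(y)=f_\theta(\xi_j)\,\bar v(f_\theta(\xi_j)y),$$

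which proves the first claim.

Under the additional assumption, (10) shows that the integrals of $\bar v$ over unit intervals are bounded. Any nonnegative convex function below $\bar v$ is therefore constant. By (18), $(\bar v-\sum_{i<k}\bar v^{(i)})\,e^{Ck^{-1/c}y^2}$ is convex for every $k$. Letting $k\to\infty$, we see that $\bar v-\sum_k\bar v^{(k)}$ is convex, and hence is a nonnegative constant.

It remains to identify $\bar v^{(k)}$. There are three cases.

1. If $\ell_k=0$, it is convex, and hence constant.
2. If $\ell_k>0$ and $e_k\ne u$, the component has variance $O(h^2)$. Chebyshev's inequality gives $\int_{-l}^l\bar v_{n,k}=O(h)$, so $\bar v^{(k)}=0$.
3. If $\ell_k>0$ and $e_k=u$, then (18) converges locally uniformly to $-\ell_k/\{u(1-u)\}$. A finite limit on $\mathbb R$ of functions $e^{A_n+B_ny}$ is either zero or of the same form. So $\bar v^{(k)}$ is either zero or a Gaussian term, whose width $s$ in $v_j$ satisfies $s^{-2}=\ell_kJ_\theta(\xi_j)$.

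Thus $v_j$ is a profile, and $J_\theta(\xi_j)^{-c}\mathcal C(v_j)$ is at most the sum of the $\ell_k^c$'s over the indices with $e_k=F_\theta(\xi_j)$. These sets of indices are disjoint for different $j$. □

**Proof of (6).** Let $\mathcal P_l$ be the partition of $[-l,l)$ into intervals of length $2^{-l}$, and let

$$I_{n,l}(\theta,\psi)=\sum_j\sum_{P\in\mathcal P_l}D\Big(\int_PS_j,\int_Pv_{j,n}\Big).$$

Since $D$ is nonnegative, convex and homogeneous, $I_{n,l}$ increases with $l$.

Fix $l$. For $n$ large, the cells $Q=\xi_j+hP$ are disjoint subsets of $\mathcal X$. Let $Q_0$ be the rest of $\mathcal X$, and let $n_Q$ be the number of observations in $Q$. All the expected counts $nF_0(Q)$ are at least $n^\rho/C$. Chernoff's bound therefore gives $n_Q/\{nF_0(Q)\}\to1$ a.s., including for $Q_0$.

Write $F$ for the distribution with density $f_{\theta,\psi}$. Given the counts, the expectation of $\prod_i(f_{\theta,\psi}/f_0)(X_i)$ is $\prod_Q\{F(Q)/F_0(Q)\}^{n_Q}$. Applying $\log x\le x-1$ to the factor $Q_0$, we bound the logarithm of this product by

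$$-n^\rho\sum_{Q\ne Q_0}\left\{\frac{n_Q}{nh}\log\frac{F_0(Q)}{F(Q)}+\frac{n_{Q_0}}{nF_0(Q_0)}\,\frac{F(Q)-F_0(Q)}h\right\}.$$

Let $p=\int_PS_j$ and $z=F(Q)/h=\int_Pv_{j,n}$. Almost surely, the term in braces differs from $D(p,z)$ by $o(1)(1+z+|\log z|)$, and hence by $o(1)\{1+D(p,z)\}$, uniformly in $z$. For every $0<\delta<1$, the logarithm is thus at most $-(1-\delta)n^\rho I_{n,l}+o(n^\rho)$, uniformly in $(\theta,\psi)$.

By Markov's inequality and the Borel–Cantelli lemma, $Z_n(B)$ is eventually at most $n^2$ times its conditional expectation given the counts. Using (17) with $t=(1-\delta)\tau$, we get, almost surely,

$$\limsup_nn^{-\rho}\log Z_n(B)\le-(1-\delta)E_l,\qquad E_l=\liminf_n\inf_{B\times\Psi}(I_{n,l}+\tau\mathcal C_n).$$

It remains to show that $E_\infty=\sup_lE_l$ is at least $\inf_B\mathcal E$. We may assume $E_\infty<\infty$. Choose $n_l\uparrow\infty$ and $(\theta_l,\psi_l)\in B\times\Psi$ such that

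$$I_{n_l,l}+\tau\mathcal C_{n_l}\le E_\infty+1/l.$$

Along a subsequence, $\theta_l\to\theta\in B$ and $\mathcal C_{n_l}\to\mathcal C_\infty$. For fixed $l'$, the sequence $I_{n_l,l'}$ is bounded, so Lemma 3 applies by (10). The limits $v_j$ satisfy

$$\sum_j\sum_{P\in\mathcal P_{l'}}D\Big(\int_PS_j,\int_Pv_j\Big)\le E_\infty-\tau\mathcal C_\infty.$$

The cell averages of $v_j$ converge pointwise to $v_j$ as $l'\to\infty$. Fatou's lemma then gives $\sum_j\int D(S_j,v_j)\le E_\infty-\tau\mathcal C_\infty$. By the second part of Lemma 3 and by (4),

$$E_\infty\ge\sum_j\left\{\int D(S_j,v_j)+\tau J_\theta(\xi_j)^{-c}\,\mathcal C(v_j)\right\}\ge\mathcal E(\theta).\qquad\square$$

**Proof of Corollary 1.** Fix $M$ such that $\tau M/2>\min\mathcal E$. By (17), $\pi_1[\mathcal C_n>M]\le Ce^{-\tau Mn^\rho/2}$. Markov's inequality, the Borel–Cantelli lemma and (7) then give $\pi[\mathcal C_n>M|X^n]\to0$ a.s.

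On $\{\mathcal C_n\le M\}$, the ratio $d^2(f_{\theta,\psi},f_0)/h$ is bounded away from zero for $n$ large. Otherwise $v_{j,n}\to S_j$ in $L^1_{\rm loc}$ along some sequence, whereas Lemma 3 provides a continuous limit. □

## D. Proof of Theorem 3

We may assume $\theta_0=0$. Restricting the integral to $|\theta|\le1/n$ and $w_0\ge1-1/n$, and using (b) and the law of large numbers, we get $Z_n(\Theta)\ge n^{-C}$ eventually, almost surely.

Let $u=n^{-1/10}$. By (17), the prior mass of $\{\max_k\alpha_k>1/u\}$ is at most $C\exp(-\tau n^{c/10}/2)$. By Markov's inequality and the Borel–Cantelli lemma, its posterior mass tends to zero a.s. By symmetry, it remains to consider

$$B_n=\{\theta\ge\delta,\ \max_k\alpha_k\le1/u\}.$$

On $B_n$, we have $1/4\le(1-s)^{b_k-1}\le2$ for $s\le u\le1/2$. The cdf $\Gamma_\psi$ of $g_\psi$ therefore satisfies $T/4\le\Gamma_\psi\le2T$ on $(0,u]$, where $T(s)$ is a positive combination of powers of $s$. The Cauchy–Schwarz inequality gives $T(u^2)^2\le T(u)T(u^3)$, so

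$$\Gamma_\psi(u^2)^2\le64\,\Gamma_\psi(u)\,\Gamma_\psi(u^3).\tag{19}$$

The true cdf of $F_\theta(X_1)$ is $\Gamma_{0,\theta}(s)=\Phi(\Phi^{-1}(s)+\theta)\ge s$. By Mills' ratio,

$$\log\Gamma_{0,\theta}(s)=\log s+\theta\sqrt{2\log(1/s)}+O(1)\qquad\text{as }s\to0,$$

uniformly in $\theta\in\Theta$. Hence, uniformly in $\theta\ge\delta$,

$$\log\frac{\Gamma_{0,\theta}(u^2)^2}{\Gamma_{0,\theta}(u)\,\Gamma_{0,\theta}(u^3)}=\theta\,(2\sqrt2-1-\sqrt3)\sqrt{2\log(1/u)}+O(1)\to\infty.$$

For $n$ large, this is incompatible with (19) unless $|\Gamma_\psi-\Gamma_{0,\theta}|\ge u^3/2$ at one of the three points. On $B_n$, the cdf of $f_{\theta,\psi}$ is thus at uniform distance at least $u^3/2$ from $F_0$.

Let $A_n$ be the event that the empirical cdf is within $u^3/4$ of $F_0$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a uniform deviation of size $t$ by $2e^{-2nt^2}$. So $A_n$ holds eventually, almost surely, under $f_0$, while its probability under any element of $B_n$ is at most $2\exp(-n^{2/5}/8)$. It follows that

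$$E_0\left[\mathbb I_{A_n}\int_{B_n}\prod_{i=1}^n\frac{f_{\theta,\psi}(X_i)}{f_0(X_i)}\,d\pi\right]\le2\exp(-n^{2/5}/8).$$

Markov's inequality, the Borel–Cantelli lemma and the bound $Z_n(\Theta)\ge n^{-C}$ give $\pi[B_n|X^n]\to0$ almost surely. □
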